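# ON GLOBAL CONVERGENCE WITHOUT A KANTOROVICH CONDITION FOR NONLINEAR SYSTEMS WITH BOUNDED TRIANGULAR FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether a non-monotone system with uniformly nonsingular Jacobian can be solved from any starting point at a cost independent of the Lipschitz constant of the Jacobian. When the triangular factors have known bounds and the pivots stay away from zero, a safeguarded factorization update algorithm achieves this with one evaluation per iteration and no line search. Its cost is polynomial in the dimension and in the conditioning of the admissible factors if their rows have boundedly many nonzeros. It is Q-superlinear if the Jacobian is Lipschitz near the solution. For dense systems whose determinant varies boundedly or slowly, we give a randomized method of polynomial cost. Finally, for systems of determinant one with triangular factors in an unknown basis, we prove that no deterministic method using arguments of $O(\sqrt n)$ bits per component has polynomial cost.

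## §1. Introduction

For a nonlinear system of equations

$$F(x)=0,\qquad F\in C^1(R^n,R^n),$$

Johnson and Austria [1] proposed secant updates of the triangular factors in $H(x)F'(x)=U(x)$. Bai and Wang [2] gave a Kantorovich-type analysis of the sparse version, the factorization update algorithm. They also showed that a modification converges globally when $F$ is affine. Our subject is the global problem for nonlinear $F$.

Suppose that

$$\|F'(x)\|\le L,\qquad \|F'(x)^{-1}\|\le 1/\mu\qquad(x\in R^n). \tag{1.1}$$

By Hadamard's theorem, $F$ is then a diffeomorphism with a unique zero $x^*$. If $F'$ has Lipschitz constant $\gamma$, the classical theory is governed by $h=\gamma\|F(x^0)\|/\mu^2$. Kantorovich-type theorems require a quantity of this kind to be small. The bound for the damped Newton method allows about $2h$ steps before fast convergence begins [3]. The globalized Broyden methods of [4, 5] also assume a Lipschitz Jacobian. Global rates independent of $\gamma$ are known for strongly monotone mappings; see [6] for a quasi-Newton method. Without nonsingularity, exponentially many evaluations can be necessary [7].

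We prove three results, none of which assumes monotonicity.

a) Under Assumption A below, which bounds the factors, a safeguarded factorization update algorithm converges from every starting point and all admissible initial factors. The best residual is halved at least once every $n(17\kappa^6)^p$ iterations. Here $\kappa$ bounds the admissible factors and their inverses, and $p$ is the largest number of free entries in a row. If $F'$ is Lipschitz near $x^*$, the convergence is Q-superlinear (Theorem 3.2).

b) Under (1.1), only the determinant, that is, the product of the pivots, needs to be regular. If it varies by a bounded factor, a randomized method needs an expected number of evaluations polynomial in $n$, $L/\mu$ and the number of digits wanted. If its logarithm is Lipschitz, that Lipschitz constant takes the place of $\gamma$ (Theorem 4.2).

c) For arguments of $O(\sqrt n)$ bits per component, randomization in b) is necessary. A deterministic method can need $n^{(\ln n)/15}$ evaluations to reduce the residual at all, even if $\det F'\equiv1$, $L/\mu=O(n^2)$ and derivatives are supplied (Theorem 5.2).

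For an example, let $F_1=x_1+t^{-1}\sin tx_2$ and $F_2=x_2+t^{-1}\sin tF_1$. The bounds in a) and b) do not depend on $t$, whereas $\gamma\to\infty$ with $t$. The average of two of the Jacobians is $\operatorname{diag}(1,0)$, so no fixed preconditioner makes $F$ strongly monotone.

The gap between b) and c) resembles the one for computing volumes [8, 9]. For linear systems, a lower bound of order $n$ evaluations is proved in [10].

We use several known ideas. Nonlinear elimination under bounds on the pivots appears in [11], Lipschitz envelopes in [12, 13], and the argument for superlinear convergence in [14]. Random walks were used for convex minimization in [15], and for sampling bi-Lipschitz, measure-preserving images of convex sets in [16]. The construction in §5 draws on network decompositions [17], Assouad's embedding [18] and Klee's extension by shears [19].

The rest of this section gives the notation and the algorithm. Unmarked norms are Euclidean.

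The matrix $H$ is unit lower triangular, with the free entries of row $i$ in the columns $J_i\subset\{1,\dots,i-1\}$. The matrix $U$ is upper triangular, with the free entries of row $i$ in the columns $K_i\subset\{i,\dots,n\}$, where $i\in K_i$. Put $p_i=|J_i|+|K_i|$ and

$$w_i=\big((-H_{ij})_{j\in J_i},(U_{ij})_{j\in K_i}\big),\qquad z_i(s,y)=\big((y_j)_{j\in J_i},(s_j)_{j\in K_i}\big).$$

Then

$$e_i^T(Hy-Us)=y_i-\langle w_i,z_i(s,y)\rangle. \tag{1.2}$$

**Assumption A.** Compact convex sets $W_i\subset R^{p_i}$ are given, on which the component representing $U_{ii}$ is positive. A pair $(H,U)$ is called *admissible* if $w_i\in W_i$ for all $i$. For every $x\in R^n$ there is an admissible pair with $H(x)F'(x)=U(x)$.

Let $\kappa\ge1$ be the maximum of $\|H\|_\infty,\|H^{-1}\|_\infty,\|U\|_\infty,\|U^{-1}\|_\infty$ over all admissible pairs, including those which are not factors of any $F'(x)$. It is finite by compactness. It is bounded independently of $n$ when the admissible factors are uniformly bounded and row diagonally dominant with a fixed margin. Set

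$$\ell_i(z)=\max_{w\in W_i}\langle w,z\rangle.$$

Choose any $x^0\in R^n$ and $w_i^0\in W_i$, and write $f^k=F(x^k)$, $z_i^k=z_i(x^k,f^k)$. The *safeguarded factorization update algorithm* forms the functions

$$g_i^k(z)=\operatorname{median}\Big\{\max_{j\le k}\big[f_i^j-\ell_i(z_i^j-z)\big],\ \ f_i^k+\langle w_i^k,z-z_i^k\rangle,\ \ \min_{j\le k}\big[f_i^j+\ell_i(z-z_i^j)\big]\Big\} \tag{1.3}$$

and finds $x^{k+1}$ by back substitution from

$$g_i^k\big(z_i(x^{k+1},0)\big)=0,\qquad i=n,n-1,\dots,1. \tag{1.4}$$

It then evaluates $f^{k+1}$ and updates the factors by

$$\begin{cases}v_i^k=z_i^{k+1}-z_i^k,\qquad r_i^k=f_i^{k+1}-f_i^k-\langle w_i^k,v_i^k\rangle,\\[2pt] w_i^{k+1}=\Pi_i\big(w_i^k+r_i^kv_i^k/\|v_i^k\|^2\big).\end{cases} \tag{1.5}$$

Here $\Pi_i$ is the Euclidean projection onto $W_i$, and the row is left unchanged if $v_i^k=0$. The algorithm stops if $f^k=0$.

If only the middle term of (1.3) is kept and $\Pi_i$ is omitted, (1.4) becomes $U_k(x^{k+1}-x^k)=-H_kf^k$, and we recover the algorithm of [2].

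## §2. Preliminaries

The first two lemmas hold under Assumption A. They show that each row of the factorization is the gradient of a function of $p_i$ variables, which (1.3) approximates.

**Lemma 2.1.** *$F$ is a diffeomorphism of $R^n$. There are $C^1$ functions $\varphi_i:R^{p_i}\to R$, with gradients in $W_i$, such that*

$$F_i(x)=\varphi_i\big(z_i(x,F(x))\big)\qquad(x\in R^n).$$

*If $F'$ is Lipschitz near $x^*$, then $\nabla\varphi_i$ is Lipschitz near $z_i(x^*,0)$.*

Proof. Let $T_i(x)=(F_1(x),\dots,F_{i-1}(x),x_i,\dots,x_n)$. Then $T_1$ is the identity and $T_{n+1}=F$.

Suppose that $T_i$ is a diffeomorphism of $R^n$. By row $i$ of $H(x)F'(x)=U(x)$, the partial derivatives of $F_i\circ T_i^{-1}$ at $T_i(x)$ are the entries of $w_i(x)$ in the positions $J_i\cup K_i$, and vanish elsewhere. Hence this function depends only on those $p_i$ coordinates, and we call it $\varphi_i$.

Its derivative in the $i$-th coordinate is $U_{ii}$, which has a positive lower bound. Replacing the $i$-th coordinate by $\varphi_i$ is therefore a diffeomorphism of $R^n$, and so is $T_{i+1}$. This completes the induction.

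The entries of $w_i(x)$ are rational functions of $F'(x)$ whose denominators, the leading principal minors, do not vanish. Since $T_i^{-1}$ is $C^1$, the last assertion follows.

**Lemma 2.2.** *Let $\mathcal C_i$ be the set of functions $g$ with $g(z)-g(z')\le\ell_i(z-z')$ for all $z,z'\in R^{p_i}$.*

a) *If $g\in\mathcal C_i$, then for any $z,z'$ there is $w\in W_i$ with $g(z)-g(z')=\langle w,z-z'\rangle$.*

b) *$\varphi_i$ and $g_i^k$ belong to $\mathcal C_i$, and both take the value $f_i^j$ at $z_i^j$ for $j\le k$.*

c) *$|\varphi_i(z)-g_i^k(z)|\le|\varphi_i(z)-f_i^k-\langle w_i^k,z-z_i^k\rangle|$ for all $z$.*

Proof. The difference $g(z)-g(z')$ lies in $[-\ell_i(z'-z),\ell_i(z-z')]$. This interval is the range of $\langle w,z-z'\rangle$ on $W_i$, which gives a).

The mean value theorem gives $\varphi_i\in\mathcal C_i$. Since $\ell_i$ is subadditive and $w_i^k\in W_i$, each elementary function in (1.3) belongs to $\mathcal C_i$. This set is closed under finite maxima and minima, so $g_i^k\in\mathcal C_i$.

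By Lemma 2.1, $\varphi_i(z_i^j)=f_i^j$. Thus the first and third terms of (1.3) enclose $\varphi_i(z)$, and both equal $f_i^j$ at $z_i^j$. The median is the projection of the middle term onto this enclosure. This proves b) and c).

By a) and b), the left side of (1.4) is continuous in $x_i^{k+1}$, with difference quotients bounded below by a positive constant. Its other arguments are components with larger indices. So (1.4) has exactly one solution, and the algorithm is well defined.

The next lemma is needed in §4. Its proof uses the standard perturbation arguments of [20, 21].

**Lemma 2.3.** *Let $\nu$ be a probability measure on $R^n$ with density proportional to $u(y)\exp(-\|y\|_1/\tau-\psi(y))$, where $1/\Delta\le u\le1$ and $\psi$ has Lipschitz constant at most $1/(2\tau)$. Then, for bounded Lipschitz $g$,*

$$\operatorname{Var}_\nu g\le16\Delta\tau^2\int\|\nabla g\|^2d\nu .$$

Proof. The measure $\nu_0$ with density proportional to $\exp(-\|y\|_1/\tau)$ satisfies $\operatorname{Var}_{\nu_0}G\le4\tau^2\int\|\nabla G\|^2d\nu_0$ for locally Lipschitz $G\in L^2(\nu_0)$ [22]. Apply this to $G=(g-c)e^{-\psi/2}$, with $c$ chosen so that $G$ has mean zero. In the norm of $L^2(e^{-\psi}\nu_0)$ we get

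$$\|g-c\|\le2\tau\big\|\nabla g-\tfrac12(g-c)\nabla\psi\big\|\le2\tau\|\nabla g\|+\tfrac12\|g-c\|.$$

Hence $\|g-c\|^2\le16\tau^2\|\nabla g\|^2$. Inserting the weight $u$ on both sides costs a factor $\Delta$.

Two classical facts are needed in §5.

**Lemma 2.4** [23, 24]**.** a) *A Lipschitz mapping from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.*

b) *Let $P$ be the orthogonal projection onto a uniformly random subspace of $R^n$ of dimension $\lfloor n/2\rfloor$. There is an absolute $c_0>0$ such that, for large $n$ and any fixed $v$, both $\|Pv\|$ and $\|(I-P)v\|$ are at least $\|v\|/2$ with probability at least $1-e^{-c_0n}$.*

## §3. Global Analysis of the Factorization Update Algorithm

The following estimates show that the iterates cannot escape, and that a large residual forces some row to visit a new part of its domain.

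**Theorem 3.1.** *Let Assumption A hold, and put $d_i^k=\varphi_i(z_i^{k+1})-g_i^k(z_i^{k+1})$. Then, for $0\le j\le k$ and all $i$,*

$$\|z_i^{k+1}-z_i^j\|_\infty\le\kappa^4\|f^j\|_\infty, \tag{3.1}$$

$$\|f^{k+1}\|_\infty\le\kappa\|d^k\|_\infty, \tag{3.2}$$

$$|d_i^k|\le\min\big\{|r_i^k|,\ 4\kappa\|z_i^{k+1}-z_i^j\|_\infty\big\}. \tag{3.3}$$

Proof. Apply Lemma 2.2a to $g_i^k$ at $z_i(x^{k+1},0)$ and $z_i^j$, where its values are $0$ and $f_i^j$. By (1.2), the resulting rows form an admissible pair with

$$\bar U(x^{k+1}-x^j)=-\bar Hf^j.$$

So $\|x^{k+1}-x^j\|_\infty\le\kappa^2\|f^j\|_\infty$. Since $\|F'\|_\infty\le\kappa^2$, we also have $\|f^{k+1}-f^j\|_\infty\le\kappa^4\|f^j\|_\infty$. This proves (3.1).

Next apply Lemma 2.2a to $g_i^k$ at $z_i^{k+1}$ and $z_i(x^{k+1},0)$. It gives

$$f_i^{k+1}-d_i^k=\langle\hat w_i,z_i(0,f^{k+1})\rangle,\qquad \hat w_i\in W_i .$$

That is, $\hat Hf^{k+1}=d^k$ for an admissible pair $(\hat H,\hat U)$, and (3.2) follows.

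The first bound in (3.3) is Lemma 2.2c. For the second, note that $\|w\|_1\le2\kappa$ on $W_i$. Thus $\varphi_i-g_i^k$ has Lipschitz constant $4\kappa$ in the maximum norm, and it vanishes at $z_i^j$.

We can now prove the global theorem.

**Theorem 3.2.** *Let Assumption A hold, let $x^0\in R^n$ and $w_i^0\in W_i$ be arbitrary, and put*

$$N=\sum_{i=1}^n\lceil16\kappa^6\rceil^{p_i}.$$

*Unless the algorithm (1.3)–(1.5) stops at $x^*$, the following statements hold.*

a) *The iterates converge to $x^*$, and for all $k$,*

$$\|F(x^k)\|_\infty\le2\kappa^4\,2^{-\lfloor k/N\rfloor}\|F(x^0)\|_\infty. \tag{3.4}$$

b) *If $F'$ is Lipschitz near $x^*$, the convergence is Q-superlinear.*

Proof. a) Fix $j$ and let $R=\|f^j\|_\infty$. By (3.1), all points $z_i^k$ with $k\ge j$ lie in a cube of side $2\kappa^4R$ centered at $z_i^j$. Partition this cube into $\lceil16\kappa^6\rceil^{p_i}$ cells of side at most $R/(8\kappa^2)$. There are $N$ cells over all rows.

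Suppose that $k\ge j$ and $\|f^{k+1}\|_\infty>R/2$. By (3.2), some row has $|d_i^k|>R/(2\kappa)$. By (3.3), its point $z_i^{k+1}$ is farther than $R/(8\kappa^2)$ from each of $z_i^j,\dots,z_i^k$. It therefore lies in a cell containing none of them.

Since $n$ cells are occupied at time $j$, this can happen at most $N-n$ times. Hence one of $f^{j+1},\dots,f^{j+N}$ has norm at most $R/2$.

By induction, for each $k$ there is $j\le k$ with $\|f^j\|_\infty\le2^{-\lfloor k/N\rfloor}\|f^0\|_\infty$. The proof of (3.1) gives $\|f^k\|_\infty\le(1+\kappa^4)\|f^j\|_\infty$, and (3.4) follows. Both $F$ and $F^{-1}$ have Lipschitz constant $\kappa^2$ in the maximum norm, so $x^k\to x^*$.

b) Fix $i$ and let $w^*=\nabla\varphi_i(z_i(x^*,0))\in W_i$. For $v=v_i^k\ne0$ put

$$t_k=\frac{|\langle w_i^k-w^*,v\rangle|}{\|v\|},\qquad \eta_k=\frac{|\varphi_i(z_i^{k+1})-\varphi_i(z_i^k)-\langle w^*,v\rangle|}{\|v\|}.$$

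For $v=0$ put $t_k=\eta_k=0$; in that case $r_i^k=0$. By Lemma 2.1, $\eta_k=O(\|f^k\|+\|f^{k+1}\|)$, so $\sum\eta_k^2<\infty$ by (3.4).

Before the projection, (1.5) changes only the component of $w_i^k-w^*$ along $v$, whose length goes from $t_k$ to $\eta_k$. The projection does not increase the distance to $w^*$. Thus

$$\|w_i^{k+1}-w^*\|^2\le\|w_i^k-w^*\|^2-t_k^2+\eta_k^2 .$$

Summing gives $\sum t_k^2<\infty$. By (3.1) with $j=k$,

$$|r_i^k|\le(t_k+\eta_k)\|v_i^k\|=o(\|f^k\|).$$

Now (3.2) and (3.3) give $\|f^{k+1}\|=o(\|f^k\|)$, and hence $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.

The proof does not bound the full step by a multiple of $\|v_i^k\|$. Such a bound is used in [2, Lemma 2.2], but it can fail for sparse rows, for instance when the pattern is diagonal.

The zero of a maximum, minimum or median of strictly increasing functions is the minimum, maximum or median of their zeros, respectively. So when the $W_i$ are boxes, iteration $k$ takes $O((k+1)\sum p_i)$ arithmetic operations, and no matrix is factorized. For bounded $p_i$, the total work is polynomial in $n$, $\kappa$ and the number of digits wanted.

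## §4. Convergence Analysis for Dense Systems

The number $N$ is exponential in the row length. In this section we drop Assumption A. We assume (1.1) and

$$|\det F'(x)|\le\Delta e^{\lambda\|x-x'\|}|\det F'(x')|\qquad(x,x'\in R^n), \tag{4.1}$$

where $L$, $\mu$, $\Delta\ge1$ and $\lambda\ge0$ are known.

When triangular factors exist, $\det F'=\prod U_{ii}$, so (4.1) does not restrict their off-diagonal entries. Constant pivots give $\Delta=1$, $\lambda=0$. A Jacobian with Lipschitz constant $\gamma$ satisfies (4.1) with $\Delta=1$, $\lambda=n\gamma/\mu$.

Put $K=L/\mu$ and

$$M=\ln(4\Delta6^n),\qquad \Theta=(2n^{3/2}K)^ne^{8M\sqrt n+1},\qquad m=\lceil2200\,\Delta n^2K^2\ln(4\Theta)\rceil .$$

A *stage* started at a point $x$ with $F(x)\ne0$ uses

$$R=\min\Big\{\|F(x)\|,\frac\mu\lambda\Big\},\quad a=\Big(1-\frac R{\|F(x)\|}\Big)F(x),\quad \tau=\frac R{8M},\quad \delta=\frac\tau{nL},$$

with $\mu/0=\infty$, and the function $V(X)=\|F(X)-a\|_1/\tau$.

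Let $\xi_0,\dots,\xi_m$ be independent, with density

$$q(\xi)=\prod_{j=1}^n\frac1\delta\cos^2\frac{\pi\xi_j}{2\delta}\quad\text{on }[-\delta,\delta]^n .$$

Set $X_0=x+\xi_0$. For $1\le t\le m$, set $X_t=X_{t-1}+\xi_t$ with probability

$$\tfrac12\min\big\{1,\exp\big(V(X_{t-1})-V(X_{t-1}+\xi_t)\big)\big\}, \tag{4.2}$$

and otherwise set $X_t=X_{t-1}$. A stage uses $m+1$ new values of $F$, and no derivatives or determinants.

**Theorem 4.1.** *Under (1.1) and (4.1), with probability at least $1/2$,*

$$\|F(X_m)\|\le\|F(x)\|-R/2. \tag{4.3}$$

Proof. The chain is reversible for the probability measure $\omega$ with density $e^{-V}/Z$. We show that $\omega$ is concentrated where (4.3) holds, and that the law of $X_m$ is close to $\omega$.

The function

$$\psi_0(X)=\inf_{X'}\{\ln|\det F'(X')|+\lambda\|X-X'\|\}$$

has Lipschitz constant $\lambda$, and (4.1) gives $0\le\ln|\det F'|-\psi_0\le\ln\Delta$. Hence the image $\nu$ of $\omega$ under $y=F(X)-a$ has the form in Lemma 2.3, with $\psi(y)=\psi_0(F^{-1}(y+a))$. Indeed, this function has Lipschitz constant $\lambda/\mu\le1/(2\tau)$.

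Since $|\psi(y)-\psi(0)|\le\|y\|_1/(2\tau)$,

$$\int e^{\|y\|_1/(4\tau)}d\nu\le\Delta\,\frac{\int e^{-\|y\|_1/(4\tau)}dy}{\int e^{-3\|y\|_1/(2\tau)}dy}=\Delta6^n.$$

As $R/2=4\tau M$, Markov's inequality gives

$$\omega\{X:\|F(X)-a\|_1\le R/2\}\ge3/4. \tag{4.4}$$

Every point of this set satisfies the bound in (4.3), because $\|a\|=\|F(x)\|-R$.

Next we estimate the spectral gap. By Lemma 2.3 and the chain rule, bounded Lipschitz functions $g$ satisfy

$$\operatorname{Var}_\omega g\le\frac{16\Delta\tau^2}{\mu^2}\int\|\nabla g\|^2d\omega. \tag{4.5}$$

For bounded measurable $f$, and $\xi$ with density $q$, put

$$g(X)=Ef(X+\xi),\qquad D(X)=E\big(f(X+\xi)-f(X)\big)^2.$$

Then $(g-f)^2\le D$, and

$$\partial_jg(X)=-E\Big[\big(f(X+\xi)-f(X)\big)\frac{\partial_jq(\xi)}{q(\xi)}\Big].$$

The variables $\partial_jq(\xi)/q(\xi)$ are independent, with mean zero and variance $\pi^2/\delta^2$. Bessel's inequality gives $\|\nabla g\|^2\le\pi^2D/\delta^2$. Using (4.5) and $\tau/(\mu\delta)=nK$, we obtain

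$$\operatorname{Var}_\omega f\le\big(1+4\pi\sqrt\Delta\,nK\big)^2\int D\,d\omega\le196\,\Delta n^2K^2\int D\,d\omega .$$

A proposed step changes $V$ by at most $nL\delta/\tau=1$. So (4.2) is at least $1/(2e)$, and the Dirichlet form of $f$ is at least $(4e)^{-1}\int D\,d\omega$. The spectral gap is therefore at least $\beta=1/(2200\Delta n^2K^2)$. The spectrum is nonnegative, since the chain stays in place with probability at least $1/2$.

It remains to bound the initial density. From $\|F(X)-a\|_1\ge\mu\|X-F^{-1}(a)\|_1/\sqrt n$ we get $Z\le(2\sqrt n\,\tau/\mu)^n$. Also $q\le\delta^{-n}$ and $V(X_0)\le8M\sqrt n+1$. Hence the density of $X_0$ with respect to $\omega$ is at most $\Theta$.

The total variation distance from the law of $X_m$ to $\omega$ is thus at most $\sqrt\Theta\,e^{-\beta m}\le1/4$. Together with (4.4), this proves the theorem.

The randomized method repeats stages, replacing $x$ by $X_m$ whenever (4.3) holds.

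**Theorem 4.2.** *Let (1.1) and (4.1) hold, and let $x^0\in R^n$ and $0<\varepsilon<\|F(x^0)\|$. With probability one, the method finds a point with $\|F(x)\|\le\varepsilon$. The expected number of evaluations is at most*

$$C\Delta K^2n^4\ln(2\Delta K)\Big(1+\frac{\lambda\|F(x^0)\|}{\mu}+\ln\frac{\|F(x^0)\|}{\varepsilon}\Big),$$

*where $C$ is an absolute constant.*

Proof. An accepted stage either lowers $\|F\|$ by at least $\mu/(2\lambda)$ or at least halves it. There are at most $2\lambda\|F(x^0)\|/\mu$ stages of the first kind, and at most $\lceil\log_2(\|F(x^0)\|/\varepsilon)\rceil$ of the second. By Theorem 4.1, each requires at most two attempts on average. Finally, $\ln(4\Theta)=O(n^2\ln(2\Delta K))$.

## §5. A Lower Bound for Deterministic Methods

We consider methods which request $F$, and any of its derivatives, at points of the grid

$$\mathcal G_b=\{x\in2^{-b}\mathbb Z^n:\|x\|_\infty\le2^b\}.$$

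The output counts as one of these points. Computation between requests is unrestricted.

The plan is to answer every request with a value in a fixed hyperplane which misses the origin, while roughly preserving all distances. The requests are adaptive, so the values must be chosen one at a time. We first do this for a single scale of distances.

**Theorem 5.1.** *Let $r\ge2$ and $d\ge1$ be integers, and let $B=\lceil d\log_2r\rceil$. Suppose that distinct points $x_1,\dots,x_T\in R^n$, with $T<r^d$, arrive in succession. Each can be assigned, on arrival, a vector $G_t\in R^{rdB}$ such that for all $s,t$,*

a) *$\|G_t-G_s\|_\infty\le2\|x_t-x_s\|$;*

b) *$\|G_t-G_s\|_\infty\ge1$ whenever $\|x_t-x_s\|\ge2\cdot6^d$.*

Proof. We first group the points into colored clusters. Level $j$, for $0\le j<d$, has radius $\rho_j=4\cdot6^j$ and its own set of $r$ colors. A new point tries the levels in increasing order, as follows.

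1. If a center of level $j$ lies within distance $\rho_j$, the point joins the cluster of one such center.
2. Otherwise, if fewer than $r$ centers of level $j$ lie within distance $3\rho_j$, the point becomes the center of a new cluster of level $j$. It takes a color which none of those centers has.
3. Otherwise, the point passes to the next level.

Centers of level $j+1$ are more than $6\rho_j$ apart, and each has at least $r$ centers of level $j$ within distance $3\rho_j$. So the number of centers falls by a factor of at least $r$ from one level to the next. A point passing level $d-1$ would require $r^d$ centers of level $0$, which is impossible. Thus every point enters a cluster.

Clusters have diameter at most $8\cdot6^{d-1}$. Points in different clusters of the same color are more than $4$ apart.

Define the functions

$$\theta_t(x)=\min\Big\{1,\ \max\{0,2-\|x-x_t\|\},\ \min_{s<t}\|x-x_s\|\Big\},$$

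where an empty minimum is $+\infty$. For a cluster $c$, let $\chi_c=\max_{x_t\in c}\theta_t$. These functions have Lipschitz constant $1$. At any point, at most one $\chi_c$ of each color is nonzero.

Give each cluster, when it is created, a distinct code $\beta_c\in\{-1,1\}^B$. Let $G(x)$ have one block for each color, equal to the sum of $\chi_c(x)\beta_c$ over the clusters of that color. Put $G_t=G(x_t)$. Since $\theta_s(x_t)=0$ for $s>t$, this vector is known when $x_t$ arrives.

Between two arguments, at most two terms of each block change. This proves a).

For b), let $x_u$ be the first point with $\|x_u-x_t\|\le1$, and let $c$ be its cluster. Then $\theta_u(x_t)=1$, so the block of $G_t$ for the color of $c$ is $\beta_c$. If $\|x_t-x_s\|\ge2\cdot6^d$, then $x_s$ is at least $2$ away from every point of $c$, and $\chi_c(x_s)=0$. The same block of $G_s$ is thus zero or a positive multiple of a different code. In either case it differs from $\beta_c$ by at least $1$ in some component.

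**Theorem 5.2.** *Let $n$ be sufficiently large, and let $b$ be an integer with $1\le b\le\sqrt n$. For every deterministic method on $\mathcal G_b$, there is $F\in C^\infty(R^n,R^n)$ with*

$$\det F'\equiv1,\qquad\|F'\|\le300n,\qquad\|(F')^{-1}\|\le300n,\qquad\|F(0)\|=1, \tag{5.1}$$

*such that $\|F\|\ge1$ at each of the first $n^{(\ln n)/15}$ requested points. In a fixed orthonormal basis, not disclosed to the method, $F'=H^{-1}U$ with bounded unit triangular factors.*

Proof. Take

$$r=\lfloor n^{1/4}\rfloor,\qquad d=\lfloor\log_6\sqrt n\rfloor,\qquad T=r^d-1.$$

Then $\ln T\sim(\ln n)^2/(8\ln6)$ and $8\ln6<15$. It suffices to treat $T$ distinct requests $x_1=0,x_2,\dots,x_T$.

*The answers.* For each integer $i$ with $2^{-b}\le2^i\le2^{b+1}\sqrt n$, put $\sigma_i=2^i/(2\cdot6^d)$. Apply Theorem 5.1 to the points $x_t/\sigma_i$, and multiply the resulting vectors by $\sigma_i$.

Concatenate these vectors over $i$, and subtract the vector so obtained for $x_1$. The total length is $O(n^{3/4}\ln^3n)$, which is less than $n$. Append zeros and a final component $1$ to get $y_t\in R^n$. Then $\|y_1\|=1$, and $\|y_t\|\ge1$ for all $t$.

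We answer request $t$ with the value and derivatives of $x\mapsto y_t+x-x_t$ at $x_t$.

For $s\ne t$, one of the integers $i$ satisfies $2^i\le\|x_t-x_s\|<2^{i+1}$. Applying Theorem 5.1b at this scale, and Theorem 5.1a at all scales, gives

$$\frac{\|x_t-x_s\|}{4\sqrt n}\le\|y_t-y_s\|\le2\sqrt n\,\|x_t-x_s\|. \tag{5.2}$$

*The mapping.* After the last request, use Lemma 2.4b and $T^2e^{-c_0n}<1$ to choose complementary orthogonal projections $P$ and $Q=I-P$ with

$$\|P(x_t-x_s)\|\ge\tfrac12\|x_t-x_s\|,\qquad\|Q(y_t-y_s)\|\ge\tfrac12\|y_t-y_s\|\qquad\text{for all }s,t.$$

By (5.2), the assignments

$$\alpha_1(Px_t)=Q(y_t-x_t),\qquad\alpha_2(Qy_t)=P(y_t-x_t)$$

have Lipschitz constant at most $8\sqrt n+2$. Make them constant on balls around these finitely many arguments, with radii so small that the Lipschitz constant at most doubles. Then extend them by Lemma 2.4a and mollify on a smaller scale.

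We obtain smooth mappings $\alpha_1:PR^n\to QR^n$ and $\alpha_2:QR^n\to PR^n$ with Lipschitz constant $16\sqrt n+4$. They keep their prescribed constant values near the given arguments. Define

$$S_1(x)=x+\alpha_1(Px),\qquad S_2(x)=x+\alpha_2(Qx),\qquad F=S_2\circ S_1 .$$

Take an orthonormal basis which lists $QR^n$ first and $PR^n$ last. In this basis $S_1'$ is unit upper triangular and $S_2'$ is unit lower triangular. These matrices and their inverses have norm at most $16\sqrt n+5$. This gives (5.1) and the asserted factorization.

Finally, $S_1(x_t)=Px_t+Qy_t$, which $S_2$ maps to $y_t$. Both mappings are translations near these points, so $F(x)=y_t+x-x_t$ near $x_t$. When run on $F$, the method therefore receives the answers above and requests the same points. The proof is complete.

The randomized method succeeds on the same grid. Let $b=\lfloor\sqrt n\rfloor$, let $F$ satisfy (5.1), and run one stage from $0$, evaluating $F$ at a nearest grid point each time. The numbers $m$, $L$ and $1/\tau$ are polynomial in $n$, so for large $n$ the walk stays within the range of the grid.

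Rounding changes each probability (4.2) by at most $nL2^{-b}/\tau$. The rounded and exact walks can therefore be coupled to agree with probability $1-o(1)$. By Theorem 4.1, the stage produces a grid point with $\|F\|\le2/3$ with probability at least $1/3$. Independent repetition gives polynomial expected cost, whereas every deterministic method needs more than $n^{(\ln n)/15}$ evaluations in the worst case.

Two questions are not settled here. We do not know whether Theorem 5.2 remains true for exact evaluations at arbitrary real points. Nor do we know whether a polynomial bound independent of $\gamma$ holds under Assumption A when the factors are dense and no bound such as (4.1) is imposed on the pivots.
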